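\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\myP}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ered}{\mathcal{E}_{\mathrm{red}}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\up}{\mathit{up}}
\newcommand{\dn}{\mathit{dn}}
\newcommand{\mypar}[1]{\medskip\noindent{\bf #1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{M\"obius and Zeta Transforms on Lattices of Width $k$\\ in $O(n\sqrt{k})$ Operations and Polylogarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a poset with $n$ elements and width $k$, the chain decomposition algorithm of Pegolotti, Seifert, and P\"uschel computes the zeta and M\"obius transforms in $O(nk)$ operations. We ask what the width costs when the poset is a lattice, and show that the factor $k$ drops to $\sqrt{k}$. On every finite lattice, the zeta transform can be computed in place with at most $n\sqrt{8k}$ additions, and the M\"obius transform with as many subtractions. Both also have circuits of size $O(n\sqrt{k})$ and depth $O(\log^2 n\log 2k)$, whatever the height of the lattice. In the worst case, this size is optimal up to a constant factor for zeta transforms that only add, and up to a factor $O(\log n)$ for arbitrary linear circuits. The algorithm uses every chain twice, once through meets and once through joins, in a random order.
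\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $(\myP,\preceq)$ be a partially ordered set (poset) with $n$ elements. The \emph{zeta transform} turns a function $f:\myP\to\R$ into its cumulative sums $g$, and the \emph{M\"obius transform} recovers $f$ from $g$:
\begin{equation}\label{eq:inv}
g(x)=\sum_{y\preceq x}f(y),\qquad f(x)=\sum_{y\preceq x}\mu(y,x)g(y),
\end{equation}
where $\mu$ is the M\"obius function of $\myP$~\cite{rota}.

Pegolotti, Seifert, and P\"uschel~\cite{psp} proposed to measure the cost of~\eqref{eq:inv} by the width $k$ of $\myP$. They split $\myP$ into $k$ chains, form prefix sums along each chain, and let every element collect at most one prefix sum per chain. This takes $O(nk)$ operations on any poset. Their parallel M\"obius transform has depth at most $\ell k+1$, where $\ell\ge n/k$ is the size of a longest chain.

Many applications of~\eqref{eq:inv} take place on lattices, but this algorithm makes no use of meets and joins. The bounds that do use them are stated in other parameters than the width. So how many operations does a \emph{lattice} of width $k$ need, and must they be performed level by level? We prove the following.

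\begin{theorem}\label{th:main}
Let $\myP$ be a lattice with $n\ge2$ elements and width $k$.
\begin{enumerate}
\item[(a)] The zeta transform is computed by a sequence of at most $n\sqrt{8k}$ updates $f(x)\gets f(x)+f(y)$. Undoing them in reverse order computes the M\"obius transform.
\item[(b)] Both transforms have circuits of additions and subtractions with size $O(n\sqrt k)$ and depth $O(\log^2 n\log 2k)$. The circuit for the zeta transform only adds.
\item[(c)] Given a directed acyclic graph $(\myP,\E)$ that defines the order and a decomposition into $k$ chains, a randomized precomputation in time $O(|\E|k)$ finds a sequence of updates that is always correct and has expected length at most $n\sqrt{8k}$.
\end{enumerate}
\end{theorem}

In Section~\ref{sec:lower} we show that, for all $k\le n$, some lattice of width at most $k$ needs $\Omega(n\sqrt k)$ operations for its zeta transform if only additions are allowed. The worst-case cost in this model is therefore $\Theta(n\sqrt k)$. For arbitrary linear circuits we obtain $\Omega(n\sqrt k/\log n)$. We also show that neither the size bound nor the depth bound in (b) extends to all posets.

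\mypar{Related work}
The fast transform on the powerset goes back to Yates~\cite{yates}. Bj\"orklund et al.~\cite{bjorklund} generalize it to $O(n\nu)$ operations on a lattice with $\nu$ join-irreducible elements. Kennes~\cite{kennes} shows that an algorithm on a lattice that only adds needs at least $|\Ered|$ additions, where $\Ered$ is the set of covering pairs. Kaski, Kohonen, and Westerb\"ack~\cite{kkw} attain this number on semimodular lattices and, more generally, on posets with a suitable edge labeling. Faster algorithms outside the additive model have recently appeared for powersets (see~\cite{tomar} and its references) and for subspace lattices~\cite{perles}. These bounds can be smaller than ours on particular lattices. For general lattices, the best bound in terms of $n$ and $k$ that we know of is the $O(nk)$ of~\cite{psp}.

We build on three earlier ideas. First, the algorithm of~\cite{bjorklund}, in the form given in~\cite{kkw}, splits the lattice by joining with one irreducible element at a time. Our factorization extends this step from single elements to whole chains and interleaves it with the dual step. Second, Munro, Sandlund, and Sinnamon~\cite{mss} split a lattice by meets with about $\sqrt n$ elements to answer order queries in $O(n^{3/2})$ space. Transforms with $O(n^{3/2})$ operations can be extracted from their decomposition, which matches our operation count only when $k$ is of order $n$. Third, Goaoc et al.~\cite{goaoc} use a random order to shorten inclusion--exclusion formulas, and our Lemma~\ref{le:short} adapts their argument. The main new step is Lemma~\ref{le:count}, in which the splits by meets limit the cost of the splits by joins, and vice versa.

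\mypar{Applications}
The M\"obius transform is the Fourier transform of lattice signal processing~\cite{dlsp}, and it is a subroutine of Fourier inversion on inverse semigroups~\cite{malandro}. The zeta transform turns the join product $(f*f')(x)=\sum_{y\vee z=x}f(y)f'(z)$ into a pointwise product, so this product now costs $O(n\sqrt k)$ operations. Since our zeta transform never subtracts, it also works for values in any commutative semigroup.

\section{Background}\label{sec:back}

We fix the terminology and the models of computation, and then describe the information that we take from a chain decomposition.

\mypar{Notation}
Matrices are indexed by $\myP$, and $I$ is the identity matrix. Logarithms have base $2$.

\subsection{Posets and Lattices}

An element $x$ \emph{covers} $y$ if $y\prec x$ and nothing lies strictly between them. As in~\cite{psp}, a directed acyclic graph (DAG) $(\myP,\E)$ defines an order in which every edge points from a larger to a smaller element. A \emph{lattice} is a poset in which any $x,y$ have a greatest lower bound $x\wedge y$ (meet) and a least upper bound $x\vee y$ (join). Reversing the order gives the \emph{dual} lattice. A list of elements is in \emph{ascending order} if $y$ comes before $x$ whenever $y\prec x$.

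\subsection{Zeta and M\"obius transform}

The zeta matrix $Z$ has entry $1$ at $(x,y)$ if $y\preceq x$, and $0$ otherwise. With $M=Z^{-1}$, equation~\eqref{eq:inv} reads $g=Zf$ and $f=Mg$.

A \emph{circuit} has one input for each element of $\myP$. Each gate adds or subtracts two earlier values, and we count a negation as a subtraction. The \emph{size} is the number of gates, and the \emph{depth} is the largest number of gates on a path. These are the work and depth considered in~\cite{psp}. A circuit is \emph{additive} if it only adds. In a \emph{linear circuit}, a gate may form $\alpha u+\beta v$ with any real constants $\alpha,\beta$. An \emph{in-place program} keeps one register per element and consists of updates $f(x)\gets f(x)\pm f(y)$.

\subsection{Chain Decomposition}

The \emph{width} of $\myP$ is the size of a largest antichain. By Dilworth's theorem~\cite{dilworth}, a poset of width $k$ can be partitioned into $k$ chains $\Cc_1,\dots,\Cc_k$, and such a partition can be found by bipartite matching~\cite{fulkerson}. Until the end of Section~\ref{sec:alg}, $\myP$ is a lattice with a fixed partition of this kind.

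\begin{definition}[Tests]
The \emph{up test} and the \emph{down test} of the chain $\Cc_i$ are the functions
\[
\up_i(x)=|\{h\in\Cc_i: x\preceq h\}|,\qquad \dn_i(x)=|\{h\in\Cc_i: h\preceq x\}|.
\]
A test $\tau$ \emph{separates} $x$ and $y$ if $\tau(x)\ne\tau(y)$. We write $\Sc(x,y)$ for the set of those among the $2k$ tests that separate $x$ and $y$.
\end{definition}

The down tests carry the same information as the reachability map $\mathit{niv}$ of~\cite{simon,psp}, and the up tests are its counterpart for the dual lattice. Every test is monotone, so
\begin{equation}\label{eq:union}
\Sc(x,y)=\Sc(x,z)\cup\Sc(z,y)\qquad\text{for } y\preceq z\preceq x.
\end{equation}
If $y\prec x$, then $\Sc(x,y)$ is nonempty, since it contains the down test of the chain of $x$.

\subsection{Partners}

The lattice property enters through the next definition and lemma.

\begin{definition}[Partner]
For $\tau=\up_i$, let $h$ be the largest element of $\Cc_i$ with $x\npreceq h$, and set $p_\tau(x)=x\wedge h$. For $\tau=\dn_i$, let $h$ be the smallest element of $\Cc_i$ with $h\npreceq x$, and set $p_\tau(x)=x\vee h$. We call $p_\tau(x)$ the \emph{partner} of $x$ under $\tau$. If there is no such $h$, then $x$ has no partner.
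\end{definition}

\begin{lemma}\label{le:partner}
Let $y\preceq x$. An up test $\tau$ separates $x$ and $y$ if and only if $p_\tau(x)$ exists and $y\preceq p_\tau(x)$. A down test $\tau$ separates them if and only if $p_\tau(y)$ exists and $p_\tau(y)\preceq x$.
\end{lemma}

\begin{proof}
Let $\tau=\up_i$. The elements of $\Cc_i$ above $x$ form a top segment of $\Cc_i$, which is contained in the corresponding segment for $y$. The two segments differ exactly if the largest $h\in\Cc_i$ outside the first one exists and satisfies $y\preceq h$. Since $y\preceq x$, this is equivalent to $y\preceq x\wedge h$. The second claim is dual.
\end{proof}

In particular, $\tau$ separates an element from its partner. The partner is strictly smaller for an up test and strictly larger for a down test.

\mypar{An example}
Consider the hexagon lattice given by $o\prec a\prec b\prec t$ and $o\prec c\prec d\prec t$, with $\Cc_1=\{o,a,b,t\}$ and $\Cc_2=\{c,d\}$. Its tests are
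\[
\begin{array}{c|cccccc}
 & o&a&b&c&d&t\\ \hline
\up_1&4&3&2&1&1&1\\
\up_2&2&0&0&2&1&0\\
\dn_1&1&2&3&1&1&4\\
\dn_2&0&0&0&1&2&2
\end{array}
\]
The partner of $b$ under $\up_2$ is $b\wedge d=o$, and $\Sc(b,o)=\{\up_1,\up_2,\dn_1\}$.

\section{Main results}\label{sec:main}

We show that every order of the $2k$ tests factors $Z$ into sparse matrices. We then show that, for a random order, these matrices have few entries in total.

\mypar{Fast zeta transform}
Fix an order $\tau_1,\dots,\tau_{2k}$ of the tests. For comparable $x\neq y$, let $\lambda(x,y)$ be the least $j$ with $\tau_j\in\Sc(x,y)$, and let $\lambda(x,x)=\infty$. By~\eqref{eq:union},
\begin{equation}\label{eq:min}
\lambda(x,y)=\min\{\lambda(x,z),\lambda(z,y)\}\qquad\text{for } y\preceq z\preceq x.
\end{equation}

An element and its partner under $\tau_j$ form an \emph{arc with label $j$} if no earlier test separates them. We write an arc as $(x,y)$ with $y\prec x$, and call $x$ its upper end. Let $A_j$ be the $0/1$ matrix whose ones are at the arcs with label $j$. If $u_1<\dots<u_k$ are the positions of the up tests and $d_1<\dots<d_k$ those of the down tests, we define
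\[
L=(I-A_{u_k})\cdots(I-A_{u_1}),\qquad R=(I-A_{d_1})\cdots(I-A_{d_k}).
\]

\begin{lemma}\label{le:factor}
For every order of the tests, $Z=L^{-1}R^{-1}$ and $M=RL$.
\end{lemma}

\begin{proof}
Let $Z_j$ have entry $1$ at $(x,y)$ if $y\preceq x$ and $\lambda(x,y)>j$, and $0$ otherwise. Then $Z_0=Z$ and $Z_{2k}=I$.

Suppose that $\tau_j$ is an up test. Row $x$ of $Z_{j-1}-Z_j$ is the indicator vector of $\{y\preceq x:\lambda(x,y)=j\}$. If $x$ has no partner, this set is empty by Lemma~\ref{le:partner}. Otherwise let $z=p_{\tau_j}(x)$. By the same lemma and~\eqref{eq:min}, the set equals
\[
\{y\preceq z:\ \lambda(x,z)\ge j\text{ and }\lambda(z,y)\ge j\}.
\]
It is empty unless $(x,z)$ is an arc with label $j$, and in that case its indicator vector is row $z$ of $Z_{j-1}$. Hence $Z_{j-1}-Z_j=A_jZ_{j-1}$, that is, $Z_j=(I-A_j)Z_{j-1}$.

For a down test, the dual argument applied to columns gives $Z_j=Z_{j-1}(I-A_j)$. Combining all $2k$ steps yields $I=LZR$.
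\end{proof}

Multiplying by $(I-A_j)^{-1}$ means solving $f'=f+A_jf'$. This is done in place by executing $f(x)\gets f(x)+f(y)$ for the arcs $(x,y)$ with label $j$, in ascending order of their upper ends. Indeed, since $y\prec x$, the register of $y$ already holds $f'(y)$ when it is read. The zeta transform thus costs exactly one addition per arc.

There can be up to $2nk$ pairs of an element and a partner. The next lemma shows that few of them become arcs.

\begin{lemma}\label{le:count}
For a uniformly random order of the $2k$ tests, the expected number of arcs is at most $n\sqrt{8k}$.
\end{lemma}

\begin{proof}
Fix $y\in\myP$. We show that the expected number of down tests under which $y$ and its partner form an arc is at most $\sqrt{2k}$. By duality the same holds for up tests, and summing over $y$ gives $2n\sqrt{2k}=n\sqrt{8k}$.

A down test $\tau$ under which $y$ has a partner yields an arc exactly if it comes first among $\Sc(y,p_\tau(y))$. This has probability $1/|\Sc(y,p_\tau(y))|$. So we have to show that most of these sets are large.

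Consider the chains that contain an element $\succeq y$, and take the smallest such element from each. List these elements in ascending order as $m_1,m_2,\dots$, and renumber the chains so that $m_i\in\Cc_i$. Every partner of $y$ under a down test lies in one of these chains. For each $i$, sort the down tests $\tau$ with $p_\tau(y)\in\Cc_i$ from the smallest partner to the largest, breaking ties arbitrarily. Give the $l$-th of them the coordinates $(i,l)$. Different tests get different coordinates.

Let $\tau$ have coordinates $(i,l)$, and let $x=p_\tau(y)$. We find two groups of tests in $\Sc(y,x)$.
\begin{itemize}
\item The $l$ down tests with coordinates $(i,1),\dots,(i,l)$. Their partners are $\preceq x$, so they separate $y$ and $x$ by Lemma~\ref{le:partner}.
\item The $i-1$ up tests $\up_{i'}$ with $i'<i$. Here $y\preceq m_{i'}$, but $x\npreceq m_{i'}$, since otherwise $m_i\preceq x\preceq m_{i'}$ would contradict the ascending order. Hence $\up_{i'}(y)>\up_{i'}(x)$.
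\end{itemize}
Therefore $|\Sc(y,x)|\ge i+l-1$, and the expectation is at most the sum of $1/(i+l-1)$ over at most $k$ distinct pairs of positive integers. Exactly $d$ pairs satisfy $i+l-1=d$. With $s=\lfloor\sqrt{2k}\rfloor$, the sum is thus at most
\[
\frac{k}{s+1}+\sum_{d=1}^{s}d\Bigl(\frac1d-\frac1{s+1}\Bigr)=\frac{k}{s+1}+\frac s2\le\sqrt{2k}.\qedhere
\]
\end{proof}

The lemma needs both kinds of tests. To see this, take chains $z_i\prec w_i$ for $i=1,\dots,k-1$, and a long chain $\mathcal X$ that lies above all $z_i$ and is incomparable with all $w_i$. Add a bottom and a top, and put them with $\mathcal X$ into the $k$-th chain. Every $x\in\mathcal X$ has the partner $z_i$ under $\up_i$, and at most two up tests separate $x$ and $z_i$. A random order of the up tests alone would therefore give at least $|\mathcal X|(k-1)/2$ arcs in expectation.

\mypar{Example}
For the hexagon we take the order $\up_2,\dn_1,\up_1,\dn_2$. The arcs are $(a,o)$, $(b,o)$, $(d,c)$, $(t,d)$ with label $1$, then $(b,a)$, $(t,b)$ with label $2$, and $(c,o)$ with label $3$. Hence
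\[
Z=(I-A_1)^{-1}(I-A_3)^{-1}(I-A_2)^{-1}.
\]
Writing $x\mathrel{{+}{=}}y$ for $f(x)\gets f(x)+f(y)$, we obtain the program
\[
b\mathrel{{+}{=}}a,\quad t\mathrel{{+}{=}}b,\quad c\mathrel{{+}{=}}o,\quad a\mathrel{{+}{=}}o,\quad b\mathrel{{+}{=}}o,\quad d\mathrel{{+}{=}}c,\quad t\mathrel{{+}{=}}d.
\]
Seven operations are the minimum for this lattice~\cite{kkw}. Note that the arc $(b,o)$ is not a covering pair.

\mypar{Fast M\"obius transform}
The update $f(x)\gets f(x)+f(y)$ is undone by $f(x)\gets f(x)-f(y)$. Running the program backwards with subtractions therefore multiplies by $M$. By Lemma~\ref{le:count}, some order of the tests has at most $n\sqrt{8k}$ arcs. This proves Theorem~\ref{th:main}(a).

The result carries over to meet- and join-semilattices, with $n+1$ in place of $n$. Adjoining a top or a bottom turns them into lattices of the same width. The program never reads the top and never writes to the bottom, so the updates involving the new element can be dropped.

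\section{Algorithms}\label{sec:alg}

We first compute the arcs from a DAG and state the transforms in pseudocode. Then we reduce their depth.

\mypar{Arc computation}
Algorithm~\ref{alg:arcs} handles one test at a time. Two elements have the same class exactly if no test handled so far separates them.

\begin{algorithm}[ht]
\caption{Arc Computation}\label{alg:arcs}
\begin{algorithmic}[1]
\REQUIRE A DAG $(\myP,\E)$ that defines a lattice, and chains $\Cc_1,\dots,\Cc_k$.
\ENSURE An order of the tests and its arcs.
\STATE Draw a uniformly random order $\tau_1,\dots,\tau_{2k}$ and put all elements in one class
\FOR{$j\gets1$ to $2k$}
\STATE Compute $\tau_j(x)$ and $p_{\tau_j}(x)$ for all $x$
\STATE Record an arc with label $j$ for every $x$ whose partner exists and is in the class of $x$
\STATE Sort these arcs in ascending order of their upper ends
\STATE Split every class by the value of $\tau_j$
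\ENDFOR
\end{algorithmic}
\end{algorithm}

We explain line 3 for $\tau=\up_i$; down tests are dual. For $x\in\Cc_i$, the value $\tau(x)$ is its position from the top of the chain. For any other $x$, it is the maximum of $\tau(v)$ over the edges $(v,x)$, or $0$ if there is no such edge. As in~\cite{simon}, one pass from the top finds all values.

The partners are found in one pass from the bottom. Each edge $(x,v)$ proposes the candidate $v$ if $\tau(v)\ne\tau(x)$, and otherwise the candidate $p_\tau(v)$ if that exists. Every candidate lies below $x$ and is separated from $x$ by $\tau$, so it is $\preceq p_\tau(x)$ by Lemma~\ref{le:partner}. Conversely, if $z=p_\tau(x)$ exists, then $z\preceq v$ for some edge $(x,v)$. If $\tau(v)\neq\tau(x)$, the candidate is $v\succeq z$. If not, then $\tau$ separates $v$ and $z$, and the candidate is $p_\tau(v)\succeq z$. Hence $p_\tau(x)$ is the candidate that comes last in a fixed ascending order of $\myP$.

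Both passes take time $O(|\E|)$, and lines 4--6 take time $O(n)$ with radix sort. Since $|\E|\ge n-1$, the total is $O(|\E|k)$. With Lemmas~\ref{le:factor} and~\ref{le:count}, this proves Theorem~\ref{th:main}(c). Apart from the arcs, the algorithm needs only $O(|\E|)$ memory. In particular, it never stores an $n\times k$ table.

\mypar{Fast zeta and M\"obius transform}
Algorithm~\ref{alg:zeta} multiplies first by $R^{-1}$ and then by $L^{-1}$. The M\"obius transform executes the same updates from last to first, with a minus sign.

\begin{algorithm}[ht]
\caption{Fast Zeta Transform}\label{alg:zeta}
\begin{algorithmic}[1]
\REQUIRE A vector $f$ and the sorted arcs from Algorithm~\ref{alg:arcs}.
\ENSURE $f$ is overwritten by $Zf$.
\FOR{$j\gets d_1,\dots,d_k,u_k,\dots,u_1$}
\FOR{each arc $(x,y)$ with label $j$}
\STATE $f(x)\gets f(x)+f(y)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\mypar{Parallel implementation}
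These programs can contain long paths of dependent updates. We show that every such path consists of few stretches, each of which can be treated as a prefix sum. The first lemma follows the idea of~\cite[Section~3]{goaoc}. Let
\[
r=\lceil3\log n\rceil+2,\qquad D=r(\lfloor\log k\rfloor+2).
\]

\begin{lemma}\label{le:short}
With probability at least $3/4$, a random order of the tests has the following property. If $x_0\prec\dots\prec x_m$ or $x_0\succ\dots\succ x_m$, and the numbers $\lambda(x_{t-1},x_t)$, $t=1,\dots,m$, are strictly monotone, then $m\le D$.
\end{lemma}

\begin{proof}
Consider a triple $(x,y,z)$ with $\Sc(x,y)\subseteq\Sc(x,z)$ and $|\Sc(x,z)|\le2|\Sc(x,y)|$. Call it bad if $r$ tests of $\Sc(x,z)$ precede all tests of $\Sc(x,y)$. For this to happen, the first $r$ tests of $\Sc(x,z)$ must lie in a fixed subset of at most half its size, which has probability at most $2^{-r}$. As $n^32^{-r}\le1/4$, no triple is bad with probability at least $3/4$. Assume this is the case.

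Reversing the sequence if necessary, we may assume that the numbers $\lambda(x_{t-1},x_t)$ decrease. By~\eqref{eq:union} and~\eqref{eq:min}, the sets $\Sc_t=\Sc(x_0,x_t)$ grow with $t$, and the first test of $\Sc_t$ has position $\lambda(x_{t-1},x_t)$. For $1\le t\le m-r$, the set $\Sc_{t+r}$ therefore contains $r$ tests that precede all of $\Sc_t$. Since $(x_0,x_t,x_{t+r})$ is not bad, $|\Sc_{t+r}|>2|\Sc_t|$. As $|\Sc_1|\ge1$, a length $m>D$ would give $|\Sc_{D+1}|\ge2^{\lfloor\log k\rfloor+2}>2k$, which is impossible.
\end{proof}

We need two standard tools. The first is a form of tree contraction~\cite{miller}, and the second is the fan-out reduction of~\cite{hoover} in transposed form. We include their short proofs.

\begin{lemma}\label{le:forest}
In a rooted forest with $s$ nodes, let $\xi_v=w_v$ at the roots and $\xi_v=w_v\pm\xi_{\mathrm{parent}(v)}$ at the other nodes, with fixed signs. Then all $\xi_v$ can be computed from the $w_v$ in size $2s$ and depth $O(\log 2s)$. If all signs are plus, the circuit is additive.
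\end{lemma}

\begin{proof}
Take the nodes at even depth or those at odd depth, whichever are fewer. Substitute into the equation of each of them the equation of its parent, if it has one. This gives a system of the same form on at most $s/2$ nodes, which we solve recursively. Every remaining node is a root or has its parent's value available. Each level of the recursion uses at most one gate per node and adds at most $2$ to the depth.
\end{proof}

\begin{lemma}\label{le:transpose}
If an invertible $n\times n$ matrix has a circuit of size $s$ and depth $d$, then its transpose has a circuit of size $O(s+n)$ and depth $O(d+\log n)$. If the first circuit is additive, so is the second.
\end{lemma}

\begin{proof}
Remove the gates that lead to no output, give each output its own sink, and write the signs on the wires. A matrix entry is then a signed count of paths. Reversing all wires thus gives a network for the transpose, in which a node may have many operands.

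Let $\pi(v)$ be the number of paths from the sources of the reversed network to $v$. Then $\pi(v)\le n2^d$, and $\pi(v)$ is the sum of $\pi(u)$ over the wires $u\to v$. By Kraft's inequality, we can form the sum at $v$ by a binary tree in which the operand $u$ has depth at most $\lceil\log(\pi(v)/\pi(u))\rceil$. Along any path these logarithms telescope. Allowing for rounding and for one negation per wire, the depth is at most $\log(n2^d)+2(d+1)$. The size is linear in the number of wires.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
By Lemma~\ref{le:count} and Markov's inequality, a random order has at most $2n\sqrt{8k}$ arcs with probability at least $1/2$. So we can fix an order that satisfies both this bound and the property in Lemma~\ref{le:short}. By Lemma~\ref{le:factor}, it suffices to find circuits for $L^{\pm1}$ and $R^{\pm1}$.

View the in-place program for $L^{-1}$, or the reversed program for $L$, as a circuit. Each update $f(x)\gets f(x)\pm f(y)$ is a gate and carries the label of its arc. Its \emph{own link} points to the previous value of register $x$, and its \emph{foreign link} points to the current value of register $y$. On a path of gates that follows links, a \emph{run} is a maximal stretch of consecutive foreign links.

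We claim that every path has at most $D$ runs. The program handles the labels in monotone order, so they are weakly monotone along the path. They change strictly at each own link, because an up test updates each register at most once. Suppose there are $m$ runs. Own links stay in their register, so the $t$-th run leads from register $x_{t-1}$ to register $x_t$, where $x_0\succ\dots\succ x_m$. By~\eqref{eq:min}, $\lambda(x_{t-1},x_t)$ is the least label of an arc traversed in the $t$-th run. Consecutive runs have an own link between them, so these numbers are strictly monotone. Lemma~\ref{le:short} gives $m\le D$.

We now evaluate the gates in rounds, and call a gate \emph{pending} until it is evaluated. In odd rounds the own links serve as \emph{tree links}, and in even rounds the foreign links do. A round evaluates a pending gate $v$ if the following holds at its start: every pending gate reachable from $v$ by tree links, including $v$, has its other operand available. These gates form a forest under the tree links. After at most one operation per gate, their values satisfy a system as in Lemma~\ref{le:forest}. So a round has depth $O(\log n)$, and its size is linear in the number of gates it evaluates.

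If a gate is still pending after round $t$, then zero or more tree links, followed by one link of the other kind, lead from it to a gate that was pending at the start of round $t$. Suppose a gate is pending after round $2D+2$. Concatenating these paths for $t=2D+2,\dots,1$ gives a path that contains $D+1$ foreign links with an own link between any two of them. This contradicts the claim. Hence $2D+2$ rounds suffice, and $L$ and $L^{-1}$ have circuits of size $O(n\sqrt k)$ and depth $O(D\log n)$. The circuit for $L^{-1}$ is additive.

Passing to the dual lattice exchanges up and down tests, preserves $\lambda$, and reverses all arcs. Its matrix $L$ is therefore the transpose of our $R$. The argument above gives circuits for the transposes of $R$ and $R^{-1}$, the latter additive, and Lemma~\ref{le:transpose} turns them into circuits for $R$ and $R^{-1}$. The total depth is $O(D\log n)=O(\log^2n\log2k)$.
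\end{proof}

\section{Lower bounds}\label{sec:lower}

We assess the algorithms by lower bounds rather than by benchmarks. To \emph{stack} posets means to place every element of each one below every element of the next. A stack of lattices is a lattice, and its width is the largest width of a part.

\mypar{Lattices}
We start from the bound of Kennes~\cite{kennes}, with a proof for our circuit model.

\begin{lemma}[Kennes]\label{le:kennes}
An additive circuit for the zeta transform of a lattice has size at least $|\Ered|$.
\end{lemma}

\begin{proof}
Remove the gates that lead to no output. Since nothing cancels and $Z$ has entries $0$ and $1$, every value is the sum of $f$ over a set, its support, and the two operands of a gate have disjoint supports. So the values that feed the output $g(x)$ form a binary tree. Call the join of a support the type of the value.

Let $x$ be different from the bottom. The gates of type $x$ in its tree form a subtree at the root, say with $s_x$ gates. The $s_x+1$ values that enter this subtree have supports that partition $\{y:y\preceq x\}$. One of these values is the input $f(x)$, and the others have types $\prec x$. If the support of one of the others contains an element $y$ covered by $x$, then its type is $y$. Hence $s_x$ is at least the number of elements covered by $x$. Gates of different types are different, so we can sum over $x$.
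\end{proof}

We apply it to projective planes, the classical source of lattices with many covering pairs.

\begin{theorem}\label{th:lower}
Let $n\ge2$ and $1\le k\le n$. Among the lattices with $n$ elements and width at most $k$:
\begin{enumerate}
\item[(a)] some lattice requires additive circuits of size $\Omega(n\sqrt k)$ for $Z$, and of size $(\frac12-o(1))n\sqrt k$ if $k\to\infty$ and $n/k\to\infty$;
\item[(b)] some lattice requires linear circuits of size $\Omega(n\sqrt k/\log n)$ for $Z$, and the same holds for $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both transforms need at least $n-1$ gates on every lattice, one for each output except the bottom. This settles $k<16$. Otherwise let $q$ be the largest prime with $N=q^2+q+1\le\min\{k,n/2-1\}$. By Bertrand's postulate, $q=\Omega(\sqrt k)$.

The $N$ points and $N$ lines of the projective plane over $\mathbb F_q$, together with a bottom and a top, form a lattice. Its incidence graph is $(q+1)$-regular and thus has a perfect matching, so the width is $N$. Stack $t=\lfloor n/(2N+2)\rfloor$ copies, and a chain on top to reach $n$ elements. The result has at least $tN(q+1)=\Omega(n\sqrt k)$ covering pairs. If $k$ and $n/k$ tend to infinity, then $tN\sim n/2$, and $q\sim\sqrt k$ by the prime number theorem. Lemma~\ref{le:kennes} gives (a).

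For (b), keep a fixed perfect matching in each copy and delete any subset of the other $tNq$ incidences. Two points still lie on at most one line, so the result is a lattice of width $N$. These $2^{tNq}$ lattices have different zero patterns in $Z$. The same is true for $M$, since the M\"obius function of a point and a line in one copy is $-1$ if they are incident and $0$ otherwise.

Let $s$ be the least size that suffices for the chosen transform on all of them, so that $n-1\le s\le n^2$. There are at most $(n+s)^{2s+n}$ ways to wire $s$ gates and select the outputs. For each wiring, the $n^2$ matrix entries are polynomials of degree at most $s$ in the $2s$ constants. By~\cite{rbg}, $m$ polynomials of degree at most $d$ in $v$ variables have at most $\binom{md+v}{v}$ zero patterns. Hence
\[
2^{tNq}\le(n+s)^{2s+n}\binom{n^2s+2s}{2s}=2^{O(s\log n)}.\qedhere
\]
\end{proof}

\mypar{General posets}
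Two standard constructions show that Theorem~\ref{th:main} depends on the lattice property.

\begin{proposition}\label{pr:posets}
Let $k\ge3$ and $n\ge2k$. Some poset with $n$ elements and width $k$ requires additive circuits of size $\Omega(nk/\log k)$ for $Z$. Some such poset requires depth at least $\lfloor n/k\rfloor-2$ in every circuit of additions and subtractions for $M$.
\end{proposition}

\begin{proof}
There are $2^{k^2-k}$ posets on $k$ minimal and $k$ maximal elements that contain a fixed perfect matching, and all have width $k$. Counting wirings as above shows that one of them needs $\Omega(k^2/\log k)$ additions. Stack $\lfloor n/(2k)\rfloor$ copies of it and pad with a chain on top. In an additive circuit, assign each gate to the highest part that its support meets. The outputs of a copy use no gate assigned to a higher part. If all lower inputs are set to zero, the gates assigned to a copy therefore compute its zeta transform. Summing over the copies proves the first claim.

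For the second, stack $\ell=\lfloor n/k\rfloor$ antichains of size $k$ and pad as before (compare~\cite[Example~2.6]{goaoc}). By induction on $\ell\ge 2$, the M\"obius function between the first and the last antichain has absolute value $(k-1)^{\ell-2}\ge2^{\ell-2}$. A circuit of depth $d$ only produces coefficients of absolute value at most $2^d$.
\end{proof}

\section{Conclusions}

On lattices, meets and joins reduce the cost of a chain decomposition from $k$ to $O(\sqrt k)$ operations per element. Using each chain in both directions, in a random order, gives in-place zeta and M\"obius transforms with at most $n\sqrt{8k}$ operations. At the price of a constant factor in size, both can be evaluated in polylogarithmic depth. The operation count has the optimal worst-case order for additive zeta transforms. We have not determined the best constant, which for large $k$ and $n/k$ lies between $1/2$ and $\sqrt8$. We also leave open whether depth $O(\log n)$ is possible at this size, and whether general linear circuits can save the remaining logarithmic factor.

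\end{document}
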